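# Which Games Can Coevolution Solve? A Runtime Characterisation for All Impartial Combinatorial Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A competitive coevolutionary algorithm (CoEA) learns a game by matching strategies against each other, and is told only who won. For every impartial combinatorial game we determine, up to a factor polynomial in the number of positions, how many matches are needed to find a perfect strategy. The answer is the reciprocal of an invariant of the game graph that we call visibility. The lower bound holds even for algorithms designed for the game in question. The upper bound is attained by one parameter-free CoEA that knows only the search domain. This gives polynomial runtimes for all poset games, including Nim and Chomp, and for every game in which players may resign. In contrast, we construct games of constant visibility on which Tournament UMDA needs exponential time under all parameter settings.

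## 1 Introduction

A theory of self-play should tell us which games can be learned efficiently, and which opponents an algorithm must keep in order to learn them. For competitive coevolutionary algorithms (CoEAs) both questions are complicated by the weakness of the feedback. The algorithm submits two strategies and receives one bit. It does not see the positions visited or the move that decided the match.

Benford and Lehre began the runtime analysis of CoEAs on combinatorial games. They proved that Tournament UMDA optimises any impartial game with $n$ positions in $n^{O(\overline s)}$ evaluations, where $\overline s$ is the *switchability* of the game [5]. For games such as Chomp and Turning Turtles this bound is quasipolynomial. They later added a stabilising operator and gave a much sharper analysis of one game, Reciprocal LeadingOnes (RLO), where success comes from opponents that are both diverse and challenging [6]. That paper names a general theory of efficient self-play as an important open problem, and notes that its own argument may be impractical on less regular games.

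We give such a theory for win/loss feedback on impartial games. It rests on an invariant $\sigma(G)\in(0,1]$, the *visibility* of $G$, and on an algorithm that we call the Witness CoEA. A strategy is *perfect* if it wins from every position from which a win can be forced.

**Theorem 1.1** (Theorems 4.2 and 4.3, informal version). *On every impartial game $G$, the Witness CoEA finds a perfect strategy within $\mathrm{poly}(n)/\sigma(G)$ evaluations. Every black box algorithm needs $\Omega(1/(n\sigma(G)))$ evaluations, even if it knows all of $G$ except the labels of the moves.*

Thus, if any algorithm can solve a family of games from polynomially many wins and losses, this one CoEA can too. We show that $1/\sigma\leqslant n$ for all poset games and for all games with resignation, whatever their switchability.

Even on games that no algorithm can solve efficiently, the Witness CoEA produces a player that cannot be efficiently exploited.

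**Theorem 1.2** (Theorem 5.2, informal version). *On every impartial game, $\mathrm{poly}(n)\cdot t$ evaluations suffice to find a side, and a strategy for that side, which no attacker with $t$ evaluations is likely to beat.*

The Witness CoEA retains a pair of strategies because it makes some decision matter, regardless of how well either strategy plays. Tournament UMDA retains only winners, and this can be exponentially worse.

**Theorem 1.3** (Theorem 6.1, informal version). *There are games with $\sigma\geqslant 1/4$ on which Tournament UMDA needs $2^{\Omega(n)}$ evaluations, for every population size, margin and strength of the stabilising operator.*

### 1.1 Related work

To our knowledge, [5] is the best previous general runtime bound for a CoEA on combinatorial games, and no matching lower bound for individual games was known. Lower bounds for coevolution in other settings appear in [4, 12]. Black box complexity is due to Droste, Jansen and Wegener [8].

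Polynomial guarantees for self-play are known in reinforcement learning when the visited states are observed [3]. For Markov decision processes that reveal only the total reward, Zhuo, Gupta and Nagarajan [16] give worst-case regret bounds that are exponential in the horizon.

Our algorithm draws on several existing ideas. Archives of opponents were studied by Rosin and Belew [15], and de Jong and Pollack [7] proposed retaining tests for the distinctions they make between learners. Keeping one individual per niche is the principle of MAP-Elites [13]. Our crossover is a form of path relinking [9], and our stabilisation step is inspired by the operator of [6].

Our witnesses are the *justifying assignments* of query learning (see the work on read-once formulas beginning with [2]). Joining a route to a state with a continuation that distinguishes states goes back to Angluin [1]. The payoff function of a game is a branching program in which each variable labels one node. Raghavan and Wilkins [14] learn such programs using membership and equivalence queries. A CoEA has no equivalence queries, and visibility measures the cost of solving a game without them.

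### 1.2 Notation

Search domains have the form $\mathcal X=\prod_{v\in I}S_v$, and the elements of $I$ are called positions. A *profile* is a pair $z=(x,y)\in\mathcal X^2$. The payoff $f(z)$ is $1$ if player 1, using $x$, beats player 2, using $y$, and is $-1$ otherwise.

A *gene* $g=(v,i)\in I\times\{1,2\}$ indexes the move $z(g)\in S_v$ of player $i$ at $v$. We write $z[g\leftarrow a]$ for $z$ with that move replaced by $a$. The *mirror images* of $z$ and $g$ are $\bar z=(y,x)$ and $\bar g=(v,3-i)$. A profile *follows* $\omega\in\mathcal X$ on $U\subseteq I$ if both of its strategies agree with $\omega$ on $U$.

## 2 The Witness CoEA

**Definition 2.1.** *A gene $g$ is* pivotal *in $z$ if $a\mapsto f(z[g\leftarrow a])$ is not constant. In this case $z$ is a* witness *for $g$.*

Testing whether a gene at $v$ is pivotal takes $|S_v|$ evaluations. The algorithm maintains a set $A$ of *archived* genes, with one witness $z_g$ for each $g\in A$. It uses two operators.

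**Definition 2.2.** *$\mathrm{SCAN}(z)$ tests each gene $g\notin A$ for being pivotal in $z$. On finding one, it adds $g$ to $A$, sets $z_g=z$, and ends the current generation. We call this a* discovery. *A generation without a discovery is* quiet.

**Definition 2.3.** *Given $g\in A$ and a* donor *profile $d$, $\mathrm{RELINK}(g,d)$ starts from a copy of $z_g$. It repeatedly copies from $d$ one gene on which the two profiles differ, or failing that two such genes at once, subject to $g$ remaining pivotal. When no such change exists, it returns the current profile.*

---

**Algorithm 1** Witness CoEA

---

**Require:** Search domain $\mathcal X=\prod_{v\in I}S_v$ and payoff function $f$.

Set $A=\emptyset$. In each generation, do the following.

1. **Sample.** Draw $\omega\in\mathcal X$ uniformly. Let $U$ be the set of positions at which neither gene is archived.
2. **Stabilise.** For each $g\in A$ and each gene $r$ at a position $v\in U$:
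   - if $g$ is pivotal in $z_g[r\leftarrow\omega(v)]$, replace $z_g$ by this profile;
   - otherwise, call $\mathrm{SCAN}(z_g[g\leftarrow a])$ for every move $a$.
3. **Breed.** The donors are $(\omega,\omega)$, all profiles $z_g[g\leftarrow a]$ with $g\in A$, and their mirror images. For each donor $d$:
   - call $\mathrm{SCAN}(d)$;
   - for each $g\in A$, set $z^*=\mathrm{RELINK}(g,d)$ and call $\mathrm{SCAN}(z^*[g\leftarrow a])$ for every move $a$.
4. **Train.** Set the *champion* to $x=\omega$. Perform $|I|$ sweeps, in each of which, for every $g=(v,i)\in A$:
   - set $z^*=\mathrm{RELINK}(g,(x,x))$;
   - set $x(v)$ to a move $a$ for which player $i$ wins $z^*[g\leftarrow a]$.

   Finally, evaluate $f(x,x)$.

---

All loop orders and ties are resolved uniformly at random.

The algorithm supplies each of the two qualities emphasised in [6] by a separate mechanism. The archive is diverse because it holds a test for every decision known to matter. Relinking makes a test challenging by moving it towards the champion for as long as it remains a test.

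## 3 Impartial combinatorial games and visibility

We use the model of [5, 6]. A game $G=(V,F,v_0)$ is an acyclic digraph on $n$ positions, all reachable from $v_0$, where $F(v)$ is the set of moves from $v$. The players alternate, and a player with no move loses. Let $I$ be the set of positions that are not sinks, $\Delta$ the largest out-degree, and $h$ the length of a longest play. Partisan games are included by recording the player to move in the position.

A *labelling* is a choice of bijections $S_v\to F(v)$ for $v\in I$. It turns each element of $\mathcal X$ into a strategy, and so determines $f$. Algorithms are not told the labelling. We identify labels with moves when the distinction is immaterial.

A position is *winning* if it has a *winning move*, meaning a move to a position that is not winning. It is *critical* if it has both a winning move and a move that is not winning. A strategy is *perfect* if it makes a winning move at every critical position. It is *optimal* if it beats every opponent when playing the side that can force a win from $v_0$. Perfect strategies are optimal, and on RLO the two notions coincide [6, Proposition 3.2].

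Visibility asks whether some position in a set still matters after the moves at the others have been fixed at random.

**Definition 3.1.** *Let $U\subseteq I$ and let $\omega\in\mathcal X$ be uniformly random. Say that $\omega$* exposes *$v\in U$ if some profile that follows $\omega$ on $U\setminus\{v\}$ has a pivotal gene at $v$. Define*

$$\mathrm{vis}(U)=\max_{v\in U}\mathbb P(\omega\text{ exposes }v),$$

$$\mathrm{guess}(U)=\mathbb P(\omega\text{ makes a winning move at every critical position in }U),$$

*with $\mathrm{vis}(\emptyset)=0$. The* visibility *of $G$ is*

$$\sigma(G)=\min_{U\subseteq I}\max\{\mathrm{vis}(U),\mathrm{guess}(U)\}.$$

For an example, let $\bot$ be a sink and let $\top$ be a position whose only move is to $\bot$. A *lock of length $k$* has moves

$$F(\ell_j)=\{\top,\ell_j'\}\ \ (j\leqslant k),\qquad F(\ell_j')=\{\ell_{j+1}\}\ \ (j<k),\qquad \ell_k'=\bot.$$

The player to move at $\ell_1$ wins only by *opening* the lock, that is, by choosing $\ell'_j$ at every $\ell_j$. If the lock is the whole game, then $U=\{\ell_1,\dots,\ell_k\}$ shows that $\sigma\leqslant 2^{1-k}$.

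The next proposition, proved in Appendix A, gives two ways to rule out such obstacles. Call a position *undecided* if it admits plays of both odd and even length.

**Proposition 3.2.** *Let $G$ be an impartial game.*

*(a) If uniformly random play visits each critical position with probability at least $\rho$, where $\rho\leqslant1$, then $\sigma(G)\geqslant\rho$.*

*(b) Suppose that every undecided position has moves to positions $u$ and $w$ with $w\in F(u)$, where all sinks count as the same position. Then $\sigma(G)\geqslant 1/\Delta$.*

## 4 Upper and lower bounds for the runtime on every game

**Definition 4.1.** *The* runtime *$T$ of an algorithm is the number of evaluations of $f$ up to and including the first that involves a perfect strategy. The* black box complexity *$\mathrm{BBC}(G)$ is the infimum, over all randomised algorithms, of the maximum of $\mathbb E[T]$ over all labellings of $G$.*

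The algorithms in this definition may depend on $G$. In particular, they know which coordinate of $\mathcal X$ belongs to which position. Algorithm 1 has no such knowledge.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for every impartial game $G$ and every labelling, the runtime of Algorithm 1 is at most $Cn^4\Delta^4h^2/\sigma(G)$, both in expectation and with probability at least $1-e^{-2n}$.*

**Theorem 4.3.** *For every impartial game $G$ with a uniformly random labelling, every algorithm satisfies $\mathbb P(T\leqslant t)\leqslant(n+2)\sigma(G)\,t$ for all $t\in\mathbb N$. Consequently,*

$$\frac{1}{2(n+2)\sigma(G)}\leqslant \mathrm{BBC}(G)\leqslant\frac{Cn^4\Delta^4h^2}{\sigma(G)},$$

*and the expected runtime of Algorithm 1 is $O(n^5\Delta^4h^2)\cdot\mathrm{BBC}(G)$.*

The proofs are in Appendices B and C. We outline the upper bound here.

Backward induction would solve the game if we could start a match at any position, with a continuation of our choice. A witness contains a route to its position, but the algorithm does not know which genes form that route and which form the continuation. The main observation (Lemma B.1) is that relinking separates them automatically. If the move at $g$ would matter under the donor's continuation, then *every* local optimum of RELINK reaches $g$ and agrees with the donor on the entire subgame below $g$.

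It remains to find the witnesses. Stabilisation fixes the unexplored set $U$ to the random moves $\omega$. Suppose that some profile, among exponentially many, then makes a position of $U$ matter. Lemma B.4 shows that, at a cost of a factor $\Delta$ in probability, the polynomially many offspring of the archive yield a discovery. So each generation either has a good chance of a discovery or has a good chance of guessing all the unexplored critical moves. The lower bound shows that when both chances are small, no algorithm can do much better.

The following consequences are derived in Appendix A.

**Corollary 4.4.** *Algorithm 1 finds a perfect strategy, with probability at least $1-e^{-2n}$, within the following numbers of evaluations.*

| Game | Evaluations |
|---|---|
| Any poset game, including Nim with any number of heaps | $O(n^4\Delta^5h^2)$ |
| Chomp on a square board; Turning Turtles from all heads | $n^4\log^{O(1)}n$ |
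| Any game in which the player to move may always resign | $O(n^4\Delta^5h^2)$ |
| Hex | $n^{5+o(1)}$ |
| Any game of switchability $\overline s$ | $O(n^4\Delta^{\overline s+4}h^2)$ |

Allowing resignation does not change which moves are winning. Every game therefore becomes polynomially learnable after a strategically irrelevant change to its rules.

## 5 Champions cannot be efficiently exploited

Theorem 4.2 also bounds the time to find an optimal strategy. For that weaker target, however, no single algorithm can compete with all algorithms tailored to individual games.

**Proposition 5.1.** *For each $k$ there is a family of games with $O(k)$ positions and a common search domain, with the following properties. For each game in the family, some algorithm finds an optimal strategy in $O(k^2)$ expected evaluations under every labelling. Yet every algorithm needs at least $2^k/6$ expected evaluations to find an optimal strategy for some labelled game in the family.*

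What can be achieved on every game is optimality against opponents with a limited budget. The next bound does not involve $\sigma$. Both results are proved in Appendix C.

**Theorem 5.2.** *Let $G$ be any impartial game with a uniformly random labelling, let $t\in\mathbb N$ and $\delta\in(0,1)$, and set $M=\lceil 2(t+3)n^2\Delta/\delta\rceil$. Stop Algorithm 1 after a generation chosen uniformly from $\{1,\dots,M\}$. If that generation is quiet, publish the side $i$ that wins $(x,x)$ and the strategy $\tilde x$ obtained from the champion $x$ by resampling its entries on $U$ uniformly.*

*Suppose an attacker knows $G$, receives $(\tilde x,i)$, makes at most $t$ evaluations, and outputs a strategy $y$. Then, with probability at least $1-\delta$, a strategy is published and it beats $y$ when playing side $i$.*

## 6 Tournament UMDA cannot optimise all visible games

Tournament UMDA [6, Algorithm 1] maintains a product distribution on $\mathcal X$, initially uniform. Each generation plays $\mu$ matches between independent samples and mutates the winners. The next distribution has the marginals of the mutated winners, subject to a margin $\gamma$.

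At a position with two moves of frequencies $p$ and $1-p$, mutation resamples the move uniformly with probability $cp(1-p)$, and the new frequency is clamped to $[\gamma,1-\gamma]$. The mutation operator is defined for $0\leqslant c\leqslant4$, and $c=0$ gives the algorithm of [5].

Let $G_k$ consist of a lock of length $k$ and a path $u_0,u_1,\dots,u_{3k},u_{3k+1}=\top$, with root $u_0$. For $i\leqslant 3k$, the position $u_i$ has one further move, its *exit*:

- the exit of $u_0$ is $\ell_1$;
- the exit of $u_{k+2j-1}$ is $\ell_j$, for $1\leqslant j\leqslant k$;
- all other exits are $\bot$.

This game has $n=5k+2$ and $\Delta=2$. Both moves from the root lead to winning positions, so player 2 can force a win, but must be able to open the lock. The lock can be learned one position at a time through the later exits. To reach them, however, the players must decline an immediate win at each of $u_1,\dots,u_k$.

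**Theorem 6.1.** *We have $\sigma(G_k)\geqslant1/4$, so Algorithm 1 has expected runtime $O(n^6)$ on $G_k$. For all $\mu\in\mathbb N$, $\gamma\in[0,1/2)$ and $c\in[0,4]$, the probability that Tournament UMDA generates an optimal strategy for $G_k$ within $t$ evaluations is at most $4t\cdot2^{-k}$.*

The proof, in Appendix D, uses a correlation inequality in place of concentration. This is why it covers all population sizes, including those at which genetic drift dominates.

## 7 Concluding remarks

Visibility determines, up to a polynomial factor, the cost of learning perfect play from wins and losses, and one archive-based CoEA meets this cost on every impartial game. Tournament UMDA does not, with or without stabilisation.

As in [5, 6], all bounds are in terms of the number of positions. We have not optimised the polynomial factor or tested the algorithm experimentally, and on RLO the specialised bound of [6] is much smaller than ours. It remains open whether Tournament UMDA itself is polynomial on all poset games, and whether games with chance moves admit a similar characterisation.

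## A Proofs of Proposition 3.2 and Corollary 4.4

Throughout the appendices, ancestors and descendants are strict.

*Proof of Proposition 3.2.* If $U$ contains no critical position, then $\mathrm{guess}(U)=1$. So suppose that it contains one.

(a) Choose a critical $v\in U$ with no critical descendant in $U$. Obtain $x$ from $\omega$ by choosing a winning move at every critical descendant of $v$. Then $(x,x)$ follows $\omega$ on $U$ and plays perfectly below $v$. If the play of $(\omega,\omega)$ visits $v$, then so does that of $(x,x)$, and the gene used there is pivotal because $v$ is critical. Hence $\mathrm{vis}(U)\geqslant\rho$.

(b) Critical positions are undecided, as are all ancestors of undecided positions. So there is an undecided $v\in U$ with no ancestor in $U$. Let $u,w$ be as in the hypothesis. Let $x$ follow a path from $v_0$ to $v$ and agree with $\omega$ elsewhere, so that $(x,x)$ follows $\omega$ on $U$. With probability at least $1/\Delta$ we have $\omega(u)=w$. The moves from $v$ to $u$ and to $w$ then lead to the same continuation with the roles exchanged, so $v$ is exposed. $\square$

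*Proof of Corollary 4.4.* In each case we bound $\sigma$ and apply Theorem 4.2.

*Poset games* (see [11]). A move selects a remaining element and deletes it together with all larger elements. If the remaining elements form an antichain, all plays have the same length. Otherwise there are remaining elements $p<q$, and selecting $q$ and then $p$ has the same effect as selecting $p$. So Proposition 3.2(b) applies. Chomp on an $m\times m$ board is a poset game with $\Delta,h\leqslant m^2=O(\log^2n)$.

*Turning Turtles.* A move turns a head to a tail and optionally turns over one earlier coin. An undecided position has a head at some index $j\geqslant2$. Turning coin $j$ alone, and turning coins $j$ and $1$, give two positions that differ only in coin $1$. One of them has a move to the other, so Proposition 3.2(b) applies. With $m$ coins we have $n=2^m$ and $\Delta,h\leqslant m^2$.

*Resignation.* Add new positions $\top,\bot$, and a move to $\top$ from every original position $v$ that is not a sink. Let $v'$ be an original move from $v$. Proposition 3.2(b) applies with $(u,w)=(\top,v')$ if $v'$ is a sink, and with $(u,w)=(v',\top)$ otherwise.

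*Hex.* On an $m\times m$ board, $j$ random placements give a uniformly random arrangement with the appropriate number of stones of each colour. If an arrangement contains no connection, neither does any earlier one. Hence random play visits each unfinished position with probability at least $3^{-m^2}$. Any arrangement with equally many stones of each colour that avoids the last row and column is an unfinished position, so $n\geqslant3^{(m-1)^2}/(2m^2)$. Proposition 3.2(a) gives $\sigma\geqslant n^{-1-o(1)}$, and $\Delta,h\leqslant m^2=O(\log n)$.

*Switchability.* If moves are drawn independently and each has probability at least $\gamma$, then every position is visited with probability at least $\gamma^{\overline s}$ [5, Section 4]. Proposition 3.2(a) therefore gives $\sigma\geqslant\Delta^{-\overline s}$. $\square$

## B Proof of Theorem 4.2

### B.1 Further notation

We regard a gene $(v,i)$ as the *state* in which player $i$ is to move at $v$. There are also two *terminal* states, one for each result, and a move to a sink leads to the appropriate terminal. The states form an acyclic digraph. Fix a topological order of it in which the terminals come last.

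A profile $z$ determines a play from every state. *The play of $z$* is the one from $(v_0,1)$. No play visits both genes at a position. Two plays of the same profile that end at different terminals have no state in common.

Call $g$ *live* in $z$ if two moves at $g$, each followed by play according to $z$, lead to different terminals. The following facts are immediate.

**A1** A gene is pivotal in $z$ if and only if it is live in $z$ and lies on the play of $z$.

**A2** Whether $g$ is live depends only on the moves at its descendants. Whether it lies on the play depends only on the moves at its ancestors.

**A3** The gene $g$ is live in $z$ if and only if $\bar g$ is live in $\bar z$.

### B.2 Relinking

**Lemma B.1.** *Let $z^*=\mathrm{RELINK}(g,d)$. Then $g$ is pivotal in $z^*$, and the following hold.*

**B1** *If the play of $d$ visits $g$, then $z^*$ agrees with $d$ at every gene before $g$ on that play.*

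**B2** *If $g$ is live in $d$, then $z^*$ agrees with $d$ at every descendant of $g$.*

*Proof.* The gene $g$ stays pivotal by construction. Call a gene *bad* if $z^*$ and $d$ differ there. Since RELINK has terminated, copying any one or two bad genes from $d$ makes $g$ non-pivotal.

**B1:** Suppose there is a bad gene before $g$ on the play of $d$, and copy the last one, $s$. If the play of $z^*$ avoids $s$, that play is unchanged. Otherwise it now follows $d$ from $s$ to $g$. In both cases $g$ is visited. It is still live because $s$ is an ancestor of $g$. This is a contradiction.

**B2:** Any two non-constant $\{\pm1\}$-valued functions $\alpha,\beta$ on a set both separate some pair. Indeed, take $a,b$ with $\alpha(a)\neq\alpha(b)$. If $\beta(a)=\beta(b)$, take $e$ with $\beta(e)\ne\beta(a)$, and note that $\alpha$ separates $e$ from one of $a,b$.

Hence there are moves $a,b$ at $g$ that lead to different terminals under $z^*$ and also under $d$. Let $P_a,P_b$ be the plays of $z^*$ from the states reached by these moves, and let $Q_a,Q_b$ be the corresponding plays of $d$. Then $P_a\cap P_b=\emptyset$ and $Q_a\cap Q_b=\emptyset$, and $P_a\cup P_b$ contains both terminals.

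By **A2**, $g$ remains on the play when its descendants are changed. A bad descendant outside $P_a\cup P_b$ could therefore be copied, so every bad descendant lies in $P_a\cup P_b$.

Given a bad descendant $s$, follow $d$ from $s$ until it next meets $P_a\cup P_b$, at a state $s'$. The intermediate states are not bad. If $s$ and $s'$ lay on the same one of the two plays, copying $s$ would preserve both results. Thus $s$ and $s'$ lie on different plays.

Suppose a bad descendant exists. Without loss of generality there is one on $P_a$, and we let $p$ be the first. Then $p'\in P_b$, and $Q_a$ contains both $p'$ and the segment of $P_a$ up to and including $p$.

The play $Q_b$ starts where $P_b$ starts and avoids $p'$. So $P_b$ contains a bad gene strictly before $p'$, and we let $q$ be the first. Then $q'\in P_a\cap Q_b$. As $Q_b$ avoids $Q_a$, the state $q'$ lies strictly after $p$ on $P_a$.

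Now copy both $p$ and $q$. Move $a$ leads to $p$, then to $p'$, and then along the rest of $P_b$, which does not contain $q$. Move $b$ leads to $q$, then to $q'$, and then along the rest of $P_a$, which does not contain $p$. The two results have been exchanged, so $g$ is still pivotal. This is a contradiction. $\square$

**Lemma B.2.** *Each generation uses $O(n^3\Delta^3h^2)$ evaluations.*

*Proof.* At any stage of RELINK, two plays containing at most $2h$ genes in total certify that $g$ is pivotal. Any gene outside them can be copied. So while more than $2h$ differences remain, a single change succeeds within $2h+1$ tests, and this happens at most $2n$ times. After that there are at most $2h+1$ rounds of $O(h^2)$ tests each. Since $h<n$, RELINK uses $O(n\Delta h^2)$ evaluations.

A scan uses $O(n\Delta)$ evaluations. A generation performs $O(n^2\Delta)$ relinks, $O(n^2\Delta^2)$ scans and $O(n^2)$ further tests, which gives the bound. $\square$

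### B.3 Discovery

Fix the archive at the start of a generation, and hence the set $U$. A *stop* is a terminal or a gene at a position outside $U$.

If a replacement in the stabilisation step is rejected, then changing $r$ changes $f(z_g[g\leftarrow a])$ for some $a$, so the ensuing scans make a discovery. In a quiet generation, therefore, all stabilised witnesses follow $\omega$ on $U$. So do all donors and all relinked profiles. Below, $z_g$ denotes the stabilised witness.

**Lemma B.3.** *Suppose that the generation is quiet and that $z$ follows $\omega$ on $U$. Then every non-terminal stop on the play of $z$ is archived.*

*Proof.* Otherwise, let $r$ be the first one that is not. Its position is outside $U$, so $\bar r$ is archived. For each move $b$, the profile $d_b=\overline{z_{\bar r}}\,[r\leftarrow b]$ is a donor, and $r$ is live in it by **A3**.

Say that a state *leads to $r$* if the play of $d_b$ from that state visits $r$. This does not depend on $b$. If $(v_0,1)$ leads to $r$, then $\mathrm{SCAN}(d_b)$ makes a discovery, which is impossible. So let $g$ be the last state before $r$ on the play of $z$ that does not lead to $r$.

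The next state on that play does lead to $r$, so $z(g)\neq d_b(g)$. Both profiles follow $\omega$ on $U$, so $g$ is a stop. By the choice of $r$, it is archived.

Consider the two moves $d_b(g)$ and $z(g)$ at $g$, each followed by play according to $d_b$. The first avoids $r$, so its result does not depend on $b$. The second passes through the live gene $r$, so its result takes both values as $b$ varies. Hence $g$ is live in $d_b$ for some $b$.

For this $b$, the profile $z^*=\mathrm{RELINK}(g,d_b)$ visits $g$, and by **B2** it agrees with $d_b$ at all descendants of $g$. Thus $r$ is visited and live in $z^*[g\leftarrow z(g)]$. This profile is scanned, which contradicts quietness. $\square$

**Lemma B.4.** *The generation makes a discovery with probability at least $\mathrm{vis}(U)/\Delta$.*

*Proof.* We may assume $U\neq\emptyset$. Let $v\in U$ attain $\mathrm{vis}(U)$, and reveal all entries of $\omega$ except $\omega(v)$. These determine whether $v$ is exposed. If it is, fix a gene $r$ at $v$ and a profile $z$ that follows $\omega$ on $U\setminus\{v\}$ and has $r$ pivotal.

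For each move $e$ at $r$, let $w(e)$ be the first stop reached by playing $e$ and then following $\omega$. The function $w$ does not depend on $\omega(v)$, and it is not constant because $r$ is live in $z$. With conditional probability at least $1/\Delta$, the stop $w_0=w(\omega(v))$ is the earliest value of $w$ in the topological order. We show that a discovery then occurs.

Suppose instead that the generation is quiet. Fix a move $e$ such that $w(e)$ comes after $w_0$. Set both genes of $z$ at $v$ to $\omega(v)$. Now $z$ follows $\omega$ on $U$, and its play visits $r$ and then $w_0$. By Lemma B.3, all its non-terminal stops are archived.

We next find a donor $d$ whose play visits $r$ and then $w_0$. If no stop precedes $r$ on the play of $z$, take $d=(\omega,\omega)$. Otherwise let $g$ be the last such stop and take $d=z_g[g\leftarrow z(g)]$. This profile visits $g$, and agrees with $z$ from there until $w_0$.

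If $w_0$ is a terminal, then $w(e)$ is the other terminal. So $r$ is pivotal in $d$, and $\mathrm{SCAN}(d)$ makes a discovery.

Otherwise $w_0$ is archived, and we let $z^*=\mathrm{RELINK}(w_0,d)$. By **B1**, the play of $z^*$ visits $r$ and then $w_0$. As $a$ varies, $f(z^*[w_0\leftarrow a])$ takes both values. On the other hand, the play of $z^*[w_0\leftarrow a][r\leftarrow e]$ goes from $r$ through positions of $U$ to the later state $w(e)$. It never visits $w_0$, so its result does not depend on $a$. Hence $r$ is pivotal in $z^*[w_0\leftarrow a]$ for some $a$, and scanning this profile makes a discovery.

Both cases contradict quietness. $\square$

### B.4 Training

Let $G_\omega$ be obtained from $G$ by deleting, at each $v\in U$, all moves other than $\omega(v)$. We keep all positions, including any that become unreachable.

**Lemma B.5.** *In a quiet generation, the final champion is perfect for $G_\omega$. If $\omega$ also makes a winning move at every critical position of $G$ in $U$, then the champion is perfect for $G$.*

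*Proof.* The champion always agrees with $\omega$ on $U$. Define the height of a position as the length of a longest play from it in $G$. We show by induction that, from the end of sweep $j$ onwards, $x$ makes a winning move of $G_\omega$ at every critical position $v$ of $G_\omega$ of height at most $j$.

Such a $v$ lies outside $U$, so it has an archived gene. Whenever a gene $g$ at $v$ is processed in sweep $j$ or later, $x$ is already perfect for $G_\omega$ on all descendants of $v$. The moves at $g$ that win under the continuation $(x,x)$ are therefore exactly the winning moves of $G_\omega$. In particular, $g$ is live in $(x,x)$. By **B2**, the relinked profile visits $g$ and has this same continuation, so $x(v)$ is set to a winning move. Since $h\leqslant|I|$, the first claim follows.

Under the additional assumption, every winning position of $G$ retains a winning move in $G_\omega$. By induction on height, the two games have the same winning positions. This gives the second claim. $\square$

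### B.5 Completing the proof

*Proof of Theorem 4.2.* Call a generation *successful* if it makes a discovery or evaluates a perfect champion. By Lemmas B.4 and B.5, conditional on any history, a generation is successful with probability at least

$$\max\{\mathrm{vis}(U)/\Delta,\ \mathrm{guess}(U)\}\geqslant\sigma(G)/\Delta.$$

There are fewer than $2n$ genes, and hence fewer than $2n$ discoveries. So a perfect strategy has been evaluated by the end of the $2n$-th successful generation. In expectation this takes at most $2n\Delta/\sigma(G)$ generations.

The number of successes in $\lceil8n\Delta/\sigma(G)\rceil$ generations stochastically dominates a binomial variable of mean at least $8n$. By a Chernoff bound, it is below $2n$ with probability at most $e^{-9n/4}$. Lemma B.2 completes the proof. $\square$

## C Proofs of Theorem 4.3 and the results of Section 5

Given $U\subseteq I$, let $f_\omega(z)$ be the result of $z$ after both players' moves on $U$ are replaced by those of $\omega$. This is a function of the moves outside $U$.

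**Lemma C.1.** *Let $\varepsilon=n\cdot\mathrm{vis}(U)$. There is a function $\hat f$ of the moves outside $U$ with the following properties.*

**C1** *For uniformly random $\omega$, the functions $f_\omega$ and $\hat f$ are identical with probability at least $1-\varepsilon$.*

**C2** *If the labelling is fixed outside $U$ and uniformly random on $U$, then the result of any fixed pair of label strings differs from that given by $\hat f$ with probability at most $\varepsilon$.*

*Proof.* Take independent uniform $\omega,\omega'$, and change $\omega$ into $\omega'$ one position of $U$ at a time. Every intermediate strategy is uniform. Suppose the step at $v$ changes the function at some profile. The two plays concerned agree until they reach a gene at $v$, and neither visits the other gene at $v$. So the visited gene is pivotal, and the intermediate strategy exposes $v$.

A union bound gives $\mathbb P(f_\omega\neq f_{\omega'})\leqslant\varepsilon$. Thus **C1** holds with $\hat f=f_{\omega'}$ for some fixed $\omega'$.

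A play visits each position at most once. Under the random labelling, its moves in $U$ are therefore independent and uniform, and its result is distributed as $f_\omega(z)$. Hence **C2** follows from **C1**. $\square$

*Proof of Theorem 4.3.* Choose $U$ with $\mathrm{vis}(U),\mathrm{guess}(U)\leqslant\sigma=\sigma(G)$. Condition on the labels outside $U$ and on the algorithm's random bits. Consider the *ideal run*, in which all evaluations are answered by $\hat f$. The label strings it submits do not depend on the labels in $U$.

By **C2**, each of its answers is wrong with probability at most $n\sigma$. Each string it submits is perfect with probability at most $\mathrm{guess}(U)\leqslant\sigma$. The real run agrees with the ideal run until the first wrong answer, so a union bound gives $\mathbb P(T\leqslant t)\leqslant(n+2)\sigma t$.

Writing $\alpha=(n+2)\sigma$, we obtain

$$\mathbb E[T]\geqslant\sum_{t\geqslant0}\max\{0,1-\alpha t\}\geqslant\frac1{2\alpha}.$$

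Some labelling does at least as badly as the average. The remaining claims follow from Theorem 4.2. $\square$

*Proof of Proposition 5.1.* For $b\in\{0,1\}^k$, define a game containing a lock of length $k$ as follows. The root has moves to $s_1,\dots,s_k$. For $1\leqslant j\leqslant k$ and $i\in\{0,1\}$, set

$$F(s_j)=\{p_j^0,p_j^1\},\qquad F(p_j^i)=\{q_j^i\},\qquad F(q_j^i)=\begin{cases}\{\top,\bot\}&\text{if }i=b_j,\\ \{\top,\ell_1\}&\text{otherwise.}\end{cases}$$

Player 2 can force a win. A strategy is optimal exactly when, for every $j$, it moves from $s_j$ to $p_j^{b_j}$ and from $q_j^{b_j}$ to $\bot$.

An algorithm that knows $b$ can start from a random profile, in which player 1 fails to open the lock with probability $1-2^{-k}$. For each label at the root and each $j$, it tries all eight settings of player 2's entries at $s_j,q_j^0,q_j^1$. The eight results are constant unless the root label leads to $s_j$, in which case they reveal the labels at these three positions. Repeating this procedure finds an optimal strategy in $O(k^2)$ expected evaluations.

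For the lower bound, label the positions outside the lock in the same way for all $b$. Choose $b$ and the labels of the lock uniformly. Consider the ideal run in which the player to move at $\ell_1$ always loses. It is independent of these random choices. In each of its evaluations, player 1 opens the lock with probability at most $2^{-k}$, and each of the two strategies is optimal with probability at most $2^{-k}$. So an optimal strategy appears within $t$ evaluations with probability at most $3t\cdot2^{-k}$. As in the previous proof, the expected time is at least $2^k/6$. $\square$

*Proof of Theorem 5.2.* There are fewer than $2n$ discoveries, so the chosen generation makes one with probability at most $2n/M$. Let $U$ and $\omega$ belong to this generation, and let $\varepsilon$ and $\hat f$ be given by Lemma C.1. Lemma B.4 yields $\mathbb E[\varepsilon]\leqslant2n^2\Delta/M$.

By **C1**, we have $\mathbb P(f_\omega\neq\hat f)\leqslant\mathbb E[\varepsilon]$. Suppose that $f_\omega=\hat f$ and that the generation is quiet. By Lemma B.5, $x$ is perfect for $G_\omega$, so as player $i$ it beats every opponent in $G_\omega$. Since $\tilde x$ agrees with $x$ outside $U$, it beats every opponent according to $\hat f$.

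Algorithm 1 treats the labels at each position symmetrically. Its run, described in terms of actual moves, is therefore independent of the labelling. Condition on that run, on the labels outside $U$, and on the published label string, whose entries on $U$ are fresh. The labels in $U$ are then still uniform.

Regard the final match as one further evaluation by the attacker, and compare with the ideal run as in the proof of Theorem 4.3. By **C2**, all the attacker's results agree with $\hat f$ except with probability at most $(t+1)\varepsilon$. The total failure probability is at most

$$\frac{2n}{M}+(t+2)\frac{2n^2\Delta}{M}\leqslant\delta.\qquad\square$$

## D Proof of Theorem 6.1

### D.1 The visibility of $G_k$

Let $U\subseteq I$. Suppose first that $U$ contains some $u_i$ with $i\leqslant3k$, and take the least such $i$. The players can reach $u_i$ without using any move in $U$.

Among two consecutive exits, at most one is a lock position. So with probability at least $1/4$, both of the following hold:

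- if $i<3k$, then $\omega$ takes the exit at $u_{i+1}$;
- $\omega$ moves to $\top$ at any lock position that is the exit of $u_i$ or $u_{i+1}$.

If both players follow $\omega$ after $u_i$, then exiting at $u_i$ wins and continuing loses. Hence $\mathrm{vis}(U)\geqslant1/4$.

Suppose next that $U$ contains no such $u_i$ but contains some $\ell_j$, and take the greatest such $j$. The players can reach $\ell_j$ from $u_{k+2j-1}$ and play the rest of the lock correctly, so $\mathrm{vis}(U)=1$.

In the remaining case, $U$ contains no critical position and $\mathrm{guess}(U)=1$. Thus $\sigma(G_k)\geqslant1/4$.

### D.2 Comparison with neutral drift

Let $f'$ be the payoff function in which any player to move at a position $\ell_j$ loses. Run Tournament UMDA on $f'$. Let $p_t\in[0,1]^k$ list the frequencies, in generation $t$, of the moves $u_i\to u_{i+1}$ for $1\leqslant i\leqslant k$.

We use Harris's inequality [10]: an increasing function and a decreasing function of independent bits have non-positive covariance. Monotonicity is meant in the weak, coordinatewise sense.

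**Lemma D.1.** *For every $t$, we have $\mathbb E\big[\prod_{i=1}^kp_t(i)\big]\leqslant2^{-k}$.*

*Proof.* For a strategy $x$, let $\xi(x)\in\{0,1\}^k$ indicate the positions among $u_1,\dots,u_k$ at which it declines the exit. Condition on the current distribution. Let $x,y$ be independent samples and let $w$ be the winner.

Changing a bit of $\xi(x)$ from $1$ to $0$ either has no effect or makes $x$ win immediately. So, with all other entries fixed, the event that $x$ wins is decreasing in $\xi(x)$. The same holds for $y$. For every increasing $\phi$, Harris's inequality gives

$$\mathbb E[\phi(\xi(w))]=\mathbb E[\phi(\xi(x))\mathbb 1_{x\text{ wins}}]+\mathbb E[\phi(\xi(y))\mathbb 1_{y\text{ wins}}]\leqslant\mathbb E[\phi(\xi(x))].\tag{1}$$

Mutation resamples bits independently, at rates determined by $p_t$. Averaging an increasing function over mutation gives another increasing function, so (1) also holds with $w$ and $x$ replaced by their mutants. The mutant of $x$ has independent bits with means $m(p_t(i))$, where

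$$m(p)=p+cp(1-p)(\tfrac12-p).$$

Note that $m(1-p)=1-m(p)$ and $m'(p)\geqslant1-c/4\geqslant0$.

Let $N$ be the Markov operator that, independently in each coordinate, replaces $p$ by $\mathrm{Bin}(\mu,m(p))/\mu$ clamped to $[\gamma,1-\gamma]$. The $\mu$ mutated winners are conditionally independent. Replacing them one at a time by mutated fresh samples shows that, for every increasing $\Phi$,

$$\mathbb E[\Phi(p_{t+1})\mid\text{history}]\leqslant(N\Phi)(p_t).$$

Since $m$ is increasing, so is $N\Phi$. Induction gives $\mathbb E[\Phi(p_t)]\leqslant(N^t\Phi)(\frac12,\dots,\frac12)$.

Started from $(\frac12,\dots,\frac12)$, the chain $N$ has independent coordinates, each symmetric about $1/2$. Taking $\Phi(p)=\prod_ip(i)$ proves the lemma. $\square$

### D.3 Completing the proof

Call an evaluation in the run on $f'$ *exceptional* if either of the following occurs:

- its play declines all the exits at $u_1,\dots,u_k$;
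- one of its two samples, or its mutated winner, makes the correct move at every $\ell_j$.

By Lemma D.1, the first event has probability at most $2^{-k}$.

The function $f'$ ignores the entries at $\ell_1,\dots,\ell_k$, and the algorithm treats the two moves at a position symmetrically. The distribution of the run is therefore unchanged by exchanging the two moves at any $\ell_j$. So the lock entries of each of the three strategies are uniformly distributed, and the second event has probability at most $3\cdot2^{-k}$.

Couple the runs on $f$ and $f'$ by using the same randomness. The two functions agree on every evaluation that is not exceptional. Moreover, such an evaluation generates no optimal strategy, because an optimal strategy must open the lock. A union bound over the first $t$ evaluations gives the claimed probability $4t\cdot2^{-k}$. $\square$
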